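\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rp}{\mathbb{R}_+^\ell}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}

\title[Class-dependent overflow requirements]
{The effective bandwidth problem with class-dependent overflow requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server with autonomous service is shared by $\ell$ classes. Class $k$ has
its own buffer with quota $N^{(k)}$, and its overflow fraction must not
exceed a target $\varepsilon_k$. We ask which quotas and targets can be met
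by some nonanticipating discipline. The input is assumed to be Markov
additive with finitely many phases, to be stable, and to satisfy a Cram\'er
condition. The answer is a polyhedral cone in the variables $N^{(k)}$ and
$\log(1/\varepsilon_k)$, up to an additive error in the quotas of order
$\log\log(1/\min_k\varepsilon_k)$. The cone is the same for finite and
infinite buffers and is computed by a finite recursion. A dynamic priority
discipline attains it to this accuracy. We find the cone in closed form for
at most three classes and, under a supermodularity condition, for any number
of classes.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Approach}

A link carrying several kinds of traffic must give each kind its own
guarantee. One class may tolerate an overflow fraction of $10^{-4}$, while
another needs $10^{-9}$. The effective bandwidth problem asks for the least
capacity, or the least memory, that provides such guarantees; see Kelly
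\cite{Kelly} and, for priority systems, Berger and Whitt \cite{BW}.

Abramov \cite{Abramov} poses this problem for $\ell$ buffers and a server
with autonomous service. He fixes the order of priorities, analyses the
cumulative contents of the first $k$ buffers, and returns to the individual
buffers by an approximation. Fixed priorities, however, are only one way of
providing different guarantees. Here we determine the resources needed when
\emph{every} discipline is allowed.

The closest earlier results are the following. Bertsimas, Paschalidis and
Tsitsiklis \cite{BPT} found the overflow exponents of two classes under
generalized processor sharing and under generalized longest queue first, and
showed that the latter is better. Stolyar and Ramanan \cite{SR} proved that
largest weighted delay first maximizes the smallest weighted decay rate of
the delays. Venkataramanan and Lin \cite{LV,VL} proved optimality results of
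this kind for queue lengths, allowing time-varying channels. These
optimality theorems concern the exponent of a single rare event, which
corresponds to equal targets. Unequal targets can be expressed there through
weights, but this amounts to asking for a whole exponential tail through the
point $(N^{(k)},\varepsilon_k)$, which is a stronger demand.

Kulkarni, G\"un and Chimento \cite{KGC} treat unequal targets for a given
threshold rule in one shared buffer. Optimal control of separate buffers
under other criteria is studied by Atar, Dupuis and Shwartz \cite{ADS}, who
reduce a risk-sensitive exit problem to a differential game, and by Atar and
Shifrin \cite{AS} in heavy traffic. To our knowledge, the region of unequal
targets achievable with separate buffers has not been determined before.

Under Conditions A and B below, the contributions of this paper are as
follows.

\smallskip
1. We determine that region for any number of classes, with finite or
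infinite buffers. It is described by a polyhedral cone
(Theorem \ref{main}). For equal targets, the leading order of the answer is
in substance known from \cite{BPT,SR,VL}.

\smallskip
2. The result holds for all quotas and targets, with an additive error in
the quotas of order $\log\log(1/\min_k\varepsilon_k)$. The motivation for
going beyond exponents is that they can be a poor guide to actual overflow
probabilities, a point made in \cite{CLW} and stressed in \cite{Abramov}.

\smallskip
3. We construct a discipline attaining the region. It selects the class of
highest priority from the buffer contents and one integer counter. For
infinite buffers, fixed disciplines with exponential tails can need more
memory by an arbitrarily large factor (Section \ref{secopt}).

\subsection{Notation}

We write $[j]=\{1,\ldots,j\}$. The unit vectors are $e_k$, the indicator
vector of $S\subset[\ell]$ is $\one_S$, and $\one=\one_{[\ell]}$. For
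$x\in\Rp$ put $x(S)=\sum_{k\in S}x_k$, $|x|=x([\ell])$ and
$\|x\|=\max_kx_k$. Vector inequalities are componentwise. The support
function of $G\subset\Rp$ is $h_G(w)=\sup_{x\in G}w\cdot x$, with
$h_\emptyset=-\infty$.

All constants depend only on $\ell$ and on the law of the arrival and
departure processes. They never depend on the quotas, the targets or the
discipline. The positive constants $M$ (large) and $\gamma$ (small) may
change from line to line.

\subsection{The system and the assumptions}

Units of $\ell$ classes arrive with positive integer lengths. Let
$\mathcal{A}^{(k)}(t)$ be the total length of the class $k$ units arriving
in $(0,t]$, and let $A(t)$ be the number of units of all classes arriving
in $(0,t]$. At each point of a point process $D(t)$ the server may remove a
total length of at most $C$. The positive integer $C$ is the
\emph{depletion rate}. A \emph{discipline} divides this amount among the
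buffers. It may use the whole past, randomize or idle, but it does not know
the future. Simultaneous events are processed in a fixed order, and the
system starts empty.

A class $k$ unit \emph{overflows} if its length plus the content it finds in
buffer $k$ exceeds the quota $N^{(k)}$. In the \emph{finite buffers model}
such a unit is rejected entirely. In the \emph{infinite buffers model} it is
admitted.

We observe the system at stopping times $0=\tau_0<\tau_1<\ldots$ of the
input, and call $(\tau_{n-1},\tau_n]$ the $n$th \emph{slot}. Let $Q_n$ be
the vector of buffer contents at $\tau_n$, and let $\F_n$ be the history up
to $\tau_n$. Define the vector $a_n$ and the number $d_n$ by
\[
a_n^{(k)}=\mathcal{A}^{(k)}(\tau_n)-\mathcal{A}^{(k)}(\tau_{n-1}),\qquad
d_n=C\,[D(\tau_n)-D(\tau_{n-1})].
\]

\smallskip\noindent
\textbf{Condition A.} There is an adapted irreducible Markov chain $\xi_n$
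with finitely many states (phases), such that the conditional law of
$(\xi_{n+1},a_{n+1},d_{n+1})$ given $\F_n$ is a fixed function of $\xi_n$.

\smallskip
This covers a renewal stream with i.i.d.\ classes and lengths and an
independent Poisson process $D$, observed at arrival instants. It also
covers batch Markovian arrivals, such as independent phase-type renewal
streams, with an independent renewal process $D$, observed at departure
instants.

For $\theta\in\Rp$ and $\eta\ge0$, let $\Lambda(\theta,\eta)$ be the
logarithm of the spectral radius of the matrix with entries
$\E_i[e^{\theta\cdot a_1-\eta d_1};\xi_1=i']$, where $i$ is the initial
phase. Put $\Lambda=\infty$ if some entry is infinite. The function
$\Lambda$ is nondecreasing in $\theta$. It is convex, because the spectral
radius of a nonnegative matrix with log-convex entries is log-convex
\cite{Kingman}.

\smallskip\noindent
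\textbf{Condition B.} For each nonzero $w\in\Rp$ there is
$u(w)\in(0,\infty)$ such that $\Lambda(sw,s\|w\|)$ is negative for
$0<s<1/u(w)$ and zero for $s=1/u(w)$. Moreover,
$\max_i\E_ie^{sw\cdot a_1}<\infty$ for some $s>1/u(w)$.

\smallskip
This combines stability with Cram\'er's condition. Conditions A and B are
assumed throughout. We put $u(0)=0$ and $u(S)=u(\one_S)$. Thus $1/u(S)$ is
the usual decay rate of the total content when only the classes in $S$ are
present.

\subsection{The problems and the main result}

Let $O^{(k)}(n,n']$ be the number of class $k$ units that overflow in slots
$n+1,\ldots,n'$, and put
\[
J^{(k)}=\limsup_{n\to\infty}\frac{\E\, O^{(k)}(0,n]}{\E A(\tau_n)}.
\]
This is the overflow fraction of \cite{Abramov}, written with expectations
so that it is defined for every discipline. Conditions A and B give
$\gamma n\le \E A(\tau_n)\le Mn$ for large $n$. The requirement is
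\begin{equation}\label{req}
J^{(k)}\le\varepsilon_k=e^{-L_k},\qquad k=1,\ldots,\ell.
\end{equation}
We number the classes so that $L_1\ge\ldots\ge L_\ell\ge L_{\ell+1}:=0$,
and put
\[
\Delta_j=L_j-L_{j+1},\qquad R=2+L_1 .
\]
The two problems of \cite{Abramov}, with the discipline now left free, are
the following.

\smallskip
1. Given the quotas, minimize $C$ subject to \eqref{req}.

2. Given $C$ and the ratios of the quotas, minimize the quotas subject to
\eqref{req}.
\smallskip

The constraint used in \cite{Abramov} is
$\sum_k\alpha^{(k)}J^{(k)}\le\varepsilon$. It lies between the cases
$\varepsilon_k=\varepsilon/(\ell\alpha^{(k)})$ and
$\varepsilon_k=\varepsilon/\alpha^{(k)}$ of \eqref{req}.

For $G\subset\Rp$ and $t\ge0$ define
\begin{equation}\label{erosion}
G\ominus t=\{x\in\Rp:\ w\cdot x+t\,u(w)\le h_G(w)\ \text{ for all }w\in\Rp\}.
\end{equation}
Given $\bN=(N^{(1)},\ldots,N^{(\ell)})\in\Rp$ and $\bL=(L_1,\ldots,L_\ell)$,
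start from $K_0=\Rp$ and put, for $j=1,\ldots,\ell$,
\begin{equation}\label{rec}
G_j=\{x\in K_{j-1}:x_j\le N^{(j)}\},\qquad K_j=G_j\ominus\Delta_j .
\end{equation}
Call the pair $(\bN,\bL)$ \emph{admissible} if $K_\ell\ne\emptyset$.

\begin{thm}\label{main}
Under Conditions A and B, the admissible pairs form a polyhedral convex
cone. There is a constant $\Gamma$ such that the following holds in both
buffers models, for all $\bN\in\Rp$ and all $L_1\ge\ldots\ge L_\ell\ge0$.
\begin{itemize}
\item[(i)] If $(\bN,\bL)$ is admissible, then with the quotas
$N^{(k)}+\Gamma\log R$ a work-conserving dynamic priority discipline
satisfies \eqref{req}.
\item[(ii)] If some discipline satisfies \eqref{req} with the quotas
$N^{(k)}$, then the pair $(\bN+(\Gamma\log R)\one,\ \bL)$ is admissible.
\end{itemize}
\end{thm}

For two classes, Theorem \ref{explicit} shows that admissibility means
\begin{gather*}
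N^{(1)}\ge L_1u(\{1\}),\qquad N^{(2)}\ge L_2u(\{2\}),\\
N^{(1)}+N^{(2)}\ge L_2\,u(\{1,2\})+(L_1-L_2)\,u(\{1\}).
\end{gather*}

\subsection{Ideas and methodology}

Say that an event of probability $e^{-c}$ costs $c$. At cost about $t$, the
input can raise $w\cdot Q_n$ by $tu(w)$ or cause an overflow, whatever the
server does. Class $k$ has to be protected until the total cost reaches
$L_k$, and can be abandoned afterwards. The classes are therefore released
in the order $\ell,\ell-1,\ldots,1$. The set $K_j$ consists of the states
from which classes $1,\ldots,j$ can still be protected once the cost
$L_{j+1}$ has been paid.

Backward constructions like \eqref{rec} come from the theory of differential
games; see Pontryagin \cite{Pontryagin} and Pshenichnyi and Sagaidak
\cite{PS}. The convexity argument in Lemma \ref{growth} belongs to that
theory.

The main difficulty is to turn these sets into a discipline, because several
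of their faces may be close to the current state and may call for different
classes to be served. We enlarge the sets by a logarithmic amount so that
all nearby faces call for the \emph{same} class (Lemma \ref{agree}). A sum
of exponentials, one for each face, is then almost a supermartingale. Sums
of exponentials of shifted affine functions are used for a different
purpose in importance sampling \cite{DSW}.

\subsection{Organization of the paper}

Section \ref{secgeo} studies the sets \eqref{rec}. Parts (i) and (ii) of
Theorem \ref{main} are proved in Sections \ref{secdisc} and \ref{seclow}.
Section \ref{secexp} gives explicit criteria. Section \ref{secopt} treats
Problems 1 and 2 and the $GI/M^C/1$ model. Section \ref{secalg} gives an
algorithm, which also proves that the cone is polyhedral. Section
\ref{secend} contains concluding remarks.

\section{The geometry of the admissible pairs}\label{secgeo}

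By convexity and Condition B, for $w\ne0$ and $s\ge0$,
\begin{equation}\label{root}
\Lambda(sw,s\|w\|)\le0\quad\Longleftrightarrow\quad s\le1/u(w).
\end{equation}

\begin{lem}\label{ulem}
(a) We have $u(w)\le\|w\|u(\one)$, and $u(S)\le u(S')$ for $S\subset S'$.

(b) Let $w=\sum_i\alpha_iv^i$ with $\alpha_i>0$ and nonzero $v^i\in\Rp$. If
$\|w\|=\sum_i\alpha_i\|v^i\|$, then $u(w)\le\sum_i\alpha_iu(v^i)$.
\end{lem}

\begin{proof}
Part (a) follows from \eqref{root} and the monotonicity of $\Lambda$ in
$\theta$. For (b), put $U=\sum_i\alpha_iu(v^i)$. The point $(w,\|w\|)/U$ is
a convex combination of the points $(v^i,\|v^i\|)/u(v^i)$, at which
$\Lambda$ vanishes. Hence $\Lambda(w/U,\|w\|/U)\le0$, and \eqref{root}
applies.
\end{proof}

Let $V$ be a finite set of nonzero vectors in $\mathbb{Z}_+^\ell$. A
\emph{$V$-set} is a set of the form
$\{x\in\Rp:v\cdot x\le q(v),\ v\in V\}$, where $q(v)\in[-\infty,\infty]$.
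A nonempty $V$-set contains $0$. Every $V$-set $G$ satisfies
$G\ominus t\subset G\ominus0=G$.

\begin{lem}\label{finite}
There is a finite set $V^*\supset V$ of nonzero vectors in
$\mathbb{Z}_+^\ell$, depending only on $V$, with the following property. If
$G$ is a nonempty $V$-set, $w\in\Rp$ and $h_G(w)<\infty$, then there are
$v^i\in V^*$ and $\alpha_i>0$ such that
\begin{equation}\label{decomp}
w=\sum_i\alpha_iv^i,\qquad \|w\|=\sum_i\alpha_i\|v^i\|,\qquad
h_G(w)=\sum_i\alpha_ih_G(v^i).
\end{equation}
Consequently, for a $V$-set $G$ it suffices to use $w\in V^*$ in
\eqref{erosion}.
\end{lem}

\begin{proof}
For $I\subset V\cup\{-e_1,\ldots,-e_\ell\}$ and $k\in[\ell]$ consider the
cone
\[
\operatorname{cone}(I)\cap\{v:\ 0\le v_i\le v_k\text{ for all }i\}.
\]
It is rational and polyhedral, so it is generated by finitely many integer
vectors. Let $V^*$ consist of $V$ and the nonzero generators chosen for all
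these cones.

The linear program defining $h_G(w)$ has a solution $x$. By Farkas' lemma,
$w\in\operatorname{cone}(I)$, where $I$ is the set of outer normals of the
constraints tight at $x$. On this cone $h_G(v)=v\cdot x$. Choose $k$ with
$w_k=\|w\|$. Then $w$ lies in the cone belonging to $(I,k)$, on which both
$h_G$ and $\|\cdot\|$ are linear. This gives \eqref{decomp}. The last
assertion follows from Lemma \ref{ulem}(b).
\end{proof}

Put
\[
W_0=\{e_1,\ldots,e_\ell\},\qquad W_j=W_{j-1}^*,\qquad W=W_{\ell+1}.
\]
These sets depend only on $\ell$. By induction, $G_j$ is a $W_{j-1}$-set,
each $G_j\ominus t$ is a $W_j$-set, and $K_j\subset G_j\subset K_{j-1}$.
Also by induction, $G_j$ and $K_j$ do not restrict the coordinates
$j+1,\ldots,\ell$. So if $G_j\neq\emptyset$ and $w\in\Rp$, then
$h_{G_j}(w)$ is finite exactly when $w$ is supported on $[j]$.

\begin{lem}\label{shift}
Let $(\bN,\bL)$ be admissible and $g\ge0$. Suppose that the differences of
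$\bL'$ satisfy $\Delta_j'\le\Delta_j+g$ for all $j$, and that
$\bN'\ge\bN+\ell g\,u(\one)\one$. Then $(\bN',\bL')$ is admissible.
\end{lem}

\begin{proof}
Put $z=g\,u(\one)\one$, so that $g\,u(w)\le w\cdot z$ by Lemma
\ref{ulem}(a). Mark the sets belonging to $(\bN',\bL')$ by primes. We show
that $K_j+(\ell-j)z\subset K_j'$, which is clear for $j=0$.

If this holds for $j-1$, then $G_j+(\ell-j+1)z\subset G_j'$. Hence for
$x\in K_j$ and $w\in\Rp$,
\[
w\cdot\bigl(x+(\ell-j)z\bigr)+\Delta_j'u(w)
\le h_{G_j}(w)+(\ell-j+1)\,w\cdot z\le h_{G_j'}(w).\qedhere
\]
\end{proof}

For an admissible pair we interpolate between the sets $K_j$. Put
\[
K(c)=G_j\ominus(L_j-c)\ \text{ if }L_{j+1}\le c<L_j,\qquad
K(c)=\Rp\ \text{ if }c\ge L_1 .
\]
Each $K(c)$ is a nonempty $W_\ell$-set. Write $h_c$ for its support
function.

\begin{lem}\label{growth}
For $0\le c\le c'$ and nonzero $w\in\Rp$,
\begin{equation}\label{grow}
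h_{c'}(w)\ge h_c(w)+(c'-c)\,u(w).
\end{equation}
For $0\le c<L_k$,
\begin{equation}\label{room}
h_c(e_k)\le N^{(k)}-(L_k-c)\,u(e_k).
\end{equation}
\end{lem}

\begin{proof}
If $c'\ge L_1$, the left side of \eqref{grow} is infinite. Otherwise split
$[c,c']$ at the points $L_j$. It suffices to treat the case
$L_{j+1}\le c<c'\le L_j$.

Put $t=L_j-c$ and $s=c'-c$. Then $K(c)=G_j\ominus t$ and
$K(c')\supset G_j\ominus(t-s)$. For $c'=L_j$ this inclusion holds because
$K(L_j)=K_i$, where $i=\#\{k:L_k>L_j\}<j$.

Take $x\in G_j\ominus t$ and $y\in G_j$, and let $z=(1-s/t)x+(s/t)y$. For
every $v\in\Rp$,
\[
v\cdot z+(t-s)u(v)=(1-s/t)\bigl(v\cdot x+tu(v)\bigr)+(s/t)\,v\cdot y
\le h_{G_j}(v).
\]
Thus $z\in K(c')$. Taking the supremum over $y$, we obtain
\[
h_{c'}(w)\ge(1-s/t)\,w\cdot x+(s/t)\,h_{G_j}(w)\ge w\cdot x+s\,u(w).
\]
The supremum over $x$ gives \eqref{grow}.

If $c'<L_k$, then $K(c')\subset G_k$, so $h_{c'}(e_k)\le N^{(k)}$. Letting
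$c'\uparrow L_k$ in \eqref{grow} gives \eqref{room}.
\end{proof}

We end this section with the probabilistic facts used below. For $w\ne0$ put
\[
\zeta_n(w)=\frac{w\cdot a_n-\|w\|\,d_n}{u(w)}.
\]
Let $r_w$ be the positive right Perron eigenvector of the matrix defining
$\Lambda$ at the point $(w,\|w\|)/u(w)$, normalized by $\min_ir_w(i)=1$. For
$w$ in the finite set $W\cup\{\one\}$ we have $1\le r_w\le M$ and
\begin{align}
\E\bigl[r_w(\xi_{n+1})e^{\zeta_{n+1}(w)}\mid\F_n\bigr]&=r_w(\xi_n),
\label{mart}\\
\E\bigl[e^{(\zeta_{n+1}(w)+\ldots+\zeta_{n+m}(w))/2}\mid\F_n\bigr]
&\le Me^{-\gamma m},\label{half}\\
\E\bigl[e^{(1+\gamma)\,w\cdot a_{n+1}/u(w)}\mid\F_n\bigr]&\le M.\label{mom}
\end{align}
Here \eqref{mart} is the eigenvector equation. Inequality \eqref{half}
follows by iterating the eigenvector equation at $(w,\|w\|)/(2u(w))$, where
$\Lambda<0$. Inequality \eqref{mom} is part of Condition B.

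\section{The dynamic priority discipline}\label{secdisc}

\subsection{Definition of the discipline}

Fix an admissible pair $(\bN,\bL)$. Let $\beta=\Gamma_1\log R$, where the
constant $\Gamma_1$ is chosen below. Define the \emph{slack} of a state $x$
in direction $v$ at level $c$ by
\[
\sigma_c(v,x)=h_c(v)+\beta\,(\|v\|+|v|)-v\cdot x\ \in(-\infty,\infty].
\]
Call $x$ \emph{$c$-safe} if $\sigma_c(v,x)\ge0$ for all $v\in W$. By
\eqref{decomp}, the same inequality then holds for all $v\in\Rp$. Every
state is $c$-safe when $c\ge L_1$.

Call a slot \emph{fresh} if the system is empty at its beginning or becomes
empty during it. The discipline keeps an integer counter $c_n$, with
$c_0=0$, and acts as follows at time $\tau_n$.

\smallskip
1. For $n\ge1$, put $c_n^-=0$ if slot $n$ was fresh, and $c_n^-=c_{n-1}$
otherwise. Let $c_n$ be the least integer $c\ge c_n^-$ for which $Q_n$ is
$c$-safe.

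2. Call $v\in W$ \emph{critical} if $\sigma_{c_n}(v,Q_n)<\beta/(2\,\#W)$.
Let $s$ be the sum of the critical vectors, and let $k$ be the first index
with $s_k=\|s\|$.

3. During slot $n+1$, give absolute priority to class $k$. Use all remaining
capacity for the other classes, in a fixed order.
\smallskip

Note that $c_n\le R$. The next lemma explains the two norms in the
definition of the slack.

\begin{lem}\label{agree}
If there is a critical vector, then $Q_n^{(k)}>\beta/2$, and $v_k=\|v\|$ for
every critical $v$.
\end{lem}

\begin{proof}
Write $\sigma(v)=\sigma_{c_n}(v,Q_n)$, and let the sums below run over the
critical $v$. The support function is subadditive and $\|s\|=\sum v_k$.
Hence
\[
0\le\sigma(s)\le\sum\sigma(v)-\beta\sum(\|v\|-v_k)
<\frac\beta2-\beta\sum(\|v\|-v_k).
\]
The numbers $\|v\|-v_k$ are nonnegative integers, so they all vanish.

Now put $s'=s-s_ke_k$. We have $h_{c_n}(s')\le h_{c_n}(s)$,
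$\|s'\|\le\|s\|$ and $|s'|=|s|-s_k$. Therefore
\[
0\le\sigma(s')\le\sigma(s)-s_k\bigl(\beta-Q_n^{(k)}\bigr).
\]
Since $\sigma(s)<\beta/2$ and $s_k\ge1$, we obtain $Q_n^{(k)}>\beta/2$.
\end{proof}

\subsection{The overflow fractions}

\begin{prop}\label{upper}
The constant $\Gamma_1$ can be chosen so that, in both buffers models and
with any quotas not smaller than $N^{(k)}+2\beta$, this discipline gives
$J^{(k)}\le MR^2e^{-L_k}$ for all $k$.
\end{prop}

\begin{proof}
For a phase $i$ put
\[
\varphi_v(c,x,i)=r_v(i)\exp\Bigl(c-\frac{\sigma_c(v,x)}{u(v)}\Bigr),\qquad
\Phi(c,x,i)=\frac{e^c}{R}+\sum_{v\in W}\varphi_v(c,x,i).
\]
By \eqref{grow}, each $\varphi_v$ is nonincreasing in $c$. Let
\[
\Phi_n=\Phi(c_n,Q_n,\xi_n),\qquad \Psi_n=(1+2/R)^{-c_n}\Phi_n .
\]
Since $c_n\le R$ and $Q_n$ is $c_n$-safe,
\begin{equation}\label{crude}
\Phi_n\le e^2\Psi_n,\qquad \Phi_n\le Me^R .
\end{equation}

\emph{Step 1. Raising the counter.} If $x$ is not $c$-safe, then
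$\Phi(c,x,i)\ge e^c$, and so
\[
\Phi(c+1,x,i)\le\Phi(c,x,i)+(e-1)e^c/R\le(1+2/R)\,\Phi(c,x,i).
\]
It follows that
\begin{equation}\label{raise}
\Psi_n\le(1+2/R)^{-c_n^-}\,\Phi(c_n^-,Q_n,\xi_n).
\end{equation}

\emph{Step 2. One slot at a fixed level.} Let $v$ be critical at time
$\tau_n$. By Lemma \ref{agree}, the priority class has weight $\|v\|$ in $v$
and receives at least $\min(d_{n+1},\beta/2)$ service in slot $n+1$.
Rejections only lower the contents. Hence in both models
\[
v\cdot Q_{n+1}\le v\cdot Q_n+v\cdot a_{n+1}-\|v\|\min(d_{n+1},\beta/2).
\]
By \eqref{mart}, the event $\{d_{n+1}\le\beta/2\}$ contributes at most
$\varphi_v(c_n,Q_n,\xi_n)$ to the conditional expectation of
$\varphi_v(c_n,Q_{n+1},\xi_{n+1})$. On the complementary event, since
$\sigma_{c_n}(v,Q_n)\ge0$,
\[
\varphi_v(c_n,Q_{n+1},\xi_{n+1})\le
Me^{c_n-\gamma\beta}\,e^{v\cdot a_{n+1}/u(v)}.
\]
For noncritical $v$ the last bound always holds, because
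$Q_{n+1}\le Q_n+a_{n+1}$ and the slack is at least $\beta/(2\,\#W)$.

Sum over $v$ and use \eqref{mom}. This gives
\begin{equation}\label{drift}
\E[\Phi(c_n,Q_{n+1},\xi_{n+1})\mid\F_n]\le\Phi_n+Me^{c_n-\gamma\beta}
\le(1+1/R)\,\Phi_n ,
\end{equation}
where $\Gamma_1$ is now fixed so that $Me^{-\gamma\beta}\le R^{-2}$ for all
$R\ge2$.

\emph{Step 3. A bound uniform in time.} The first slot is fresh. For
$0\le m<n$, let $F_{n,m}$ be the event that slot $n-m$ is the last fresh
slot among $1,\ldots,n$.

If slot $i$ is fresh, then $c_i^-=0$ and $Q_i\le a_i$. Since $h_0\ge0$,
\eqref{raise} and \eqref{mom} give $\E[\Psi_i;\,i\text{ fresh}]\le M$. By
\eqref{raise} and \eqref{drift},
\[
\E[\Psi_{i+1};\ i+1\text{ not fresh}\mid\F_i]\le(1+1/R)\,\Psi_i .
\]
Iterating and using \eqref{crude}, we obtain
\begin{equation}\label{short}
\E[\Phi_n;F_{n,m}]\le M(1+1/R)^m .
\end{equation}

In a slot that is not fresh all the capacity is used. So on $F_{n,m}$,
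\[
0\le|Q_n|\le|a_{n-m}|+u(\one)\sum_{i=n-m+1}^n\zeta_i(\one).
\]
Markov's inequality with \eqref{half} and \eqref{mom} gives
$\PP(F_{n,m})\le Me^{-\gamma m}$. For this $\gamma$, use \eqref{short} when
$m\le R/\gamma$, and the bound $\Phi_n\le Me^R$ for the remaining $m$.
Summing over $m$ yields
\begin{equation}\label{unif}
\sup_n\E\Phi_n\le MR .
\end{equation}

\emph{Step 4. Counting overflows.} Fix any class $k$. If $c_n\ge L_k$, then
$Re^{-L_k}\Phi_n\ge1$. Since $O^{(k)}(n,n+1]\le a^{(k)}_{n+1}$, in this case
\begin{equation}\label{count}
\E[O^{(k)}(n,n+1]\mid\F_n]\le MRe^{-L_k}\Phi_n .
\end{equation}
Suppose now that $c_n<L_k$. An overflow in slot $n+1$ requires
$Q_n^{(k)}+a_{n+1}^{(k)}>N^{(k)}+2\beta$. Hence
\begin{align*}
O^{(k)}(n,n+1]&\le a^{(k)}_{n+1}
\exp\Bigl(\frac{Q_n^{(k)}+a_{n+1}^{(k)}-N^{(k)}-2\beta}{u(e_k)}\Bigr)\\
&\le a^{(k)}_{n+1}\,e^{a^{(k)}_{n+1}/u(e_k)}\,
e^{-L_k}\,\varphi_{e_k}(c_n,Q_n,\xi_n),
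\end{align*}
where the second inequality follows from \eqref{room}. By \eqref{mom},
inequality \eqref{count} holds again. Together with \eqref{unif} it proves
the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $g=\Gamma_0\log R$. By Lemma \ref{shift}, the pair
$(\bN+\ell g\,u(\one)\one,\ \bL+g\one)$ is admissible. Proposition
\ref{upper}, applied to this pair, gives
\[
J^{(k)}\le M(R+g)^2R^{-\Gamma_0}e^{-L_k}.
\]
Since $R\ge2$, the right side is at most $e^{-L_k}$ for a large constant
$\Gamma_0$. The quotas required exceed $N^{(k)}$ by
$\ell g\,u(\one)+2\Gamma_1\log(R+g)$, which is at most $\Gamma\log R$ for a
suitable constant $\Gamma$.
\end{proof}

\section{The lower bound for arbitrary disciplines}\label{seclow}

We need a finite-time form of the Cram\'er--Lundberg lower bound. Its proof
is given in Appendix A.

\begin{lem}\label{cramer}
There are constants $\Gamma_2,\Gamma_3$ such that, with
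$T=\lceil\Gamma_2R\rceil$, for all $w\in W$, $0<t\le R$ and $n\ge0$,
\[
\PP\Bigl\{\max_{1\le m\le T}\sum_{i=n+1}^{n+m}\zeta_i(w)\ge t\ \Big|\ \F_n
\Bigr\}\ge R^{-\Gamma_3}e^{-t}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Take a discipline satisfying \eqref{req} with the quotas $\bN$. Define the
vector $X_n$ by $X_n^{(k)}=\min(Q_n^{(k)},N^{(k)})$.

Suppose that class $k$ does not overflow in slots $n+1,\ldots,n'$. Then
$X_{n'}^{(k)}-X_n^{(k)}$ is at least the class $k$ length that arrives in
these slots minus the class $k$ length served. This is clear if no class $k$
unit arrives. Otherwise the content is at most $N^{(k)}$ from the last
arrival on, so $X_{n'}^{(k)}=Q_{n'}^{(k)}$, and no unit has been rejected.
Consequently, if $w$ is supported on $[j]$ and no class $k\le j$ overflows
in these slots, then
\begin{equation}\label{push}
w\cdot X_{n'}\ge w\cdot X_n+u(w)\sum_{i=n+1}^{n'}\zeta_i(w).
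\end{equation}

Let $g=\Gamma_4\log R$ with $\Gamma_4\ge\Gamma_3$, and put
$H=R^{\Gamma_4-\Gamma_3}\ge1$. Let $G_j'$ and $K_j'$ be the sets \eqref{rec}
for the quotas $\bN$ and the differences $\Delta_j'=\max(\Delta_j-g,0)$.
Define
\[
Y_j(n)=\sum_{k\le j}e^{L_k-L_{j+1}}\,O^{(k)}(n,n+jT].
\]
Then
\begin{equation}\label{nest}
Y_j(n)\ge e^{\Delta_j}Y_{j-1}(n+m),\qquad 0\le m\le T.
\end{equation}
We prove by induction on $j$ that, for every $n$,
\begin{equation}\label{claim}
\E[Y_j(n)\mid\F_n]\ge H\quad\text{on the event }\{X_n\notin K_j'\}.
\end{equation}

For $j=0$ the event is empty. Let $j\ge1$. On $\{X_n\notin K_{j-1}'\}$, the
claim follows from the induction hypothesis and \eqref{nest} with $m=0$.

It remains to consider $X_n\in K_{j-1}'\setminus K_j'$. Then $X_n\in G_j'$,
because $X_n\le\bN$. Hence $\Delta_j'>0$, that is, $\Delta_j'=\Delta_j-g$.
By Lemma \ref{finite} there is $w\in W$ with
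\[
w\cdot X_n+\Delta_j'u(w)>h_{G_j'}(w).
\]
Take the first such $w$ in a fixed enumeration. It is $\F_n$-measurable and
supported on $[j]$. Let $\nu$ be the first $m\ge1$ with
$\zeta_{n+1}(w)+\ldots+\zeta_{n+m}(w)\ge\Delta_j'$. By Lemma \ref{cramer},
\[
\PP\{\nu\le T\mid\F_n\}\ge He^{-\Delta_j}.
\]

On the event $\{\nu=m\}$ with $m\le T$ there are two possibilities. If some
class $k\le j$ overflows in slots $n+1,\ldots,n+m$, then
$Y_j(n)\ge e^{\Delta_j}$. If none does, \eqref{push} gives
$w\cdot X_{n+m}>h_{G_j'}(w)$. Then $X_{n+m}\notin G_j'$, and therefore
$X_{n+m}\notin K_{j-1}'$. The induction hypothesis and \eqref{nest} give
$\E[Y_j(n)\mid\F_{n+m}]\ge e^{\Delta_j}H$.

In both cases $\E[Y_j(n)\mid\F_{n+m}]\ge e^{\Delta_j}$ on $\{\nu=m\}$.
Summing over $m\le T$ proves \eqref{claim}.

Suppose that $K_\ell'=\emptyset$. Then \eqref{claim} gives
$\E Y_\ell(n)\ge H$ for all $n$. Add these inequalities for
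$n=0,\ell T,2\ell T,\ldots$ and use \eqref{req}. We obtain
\[
\ell\ge\sum_ke^{L_k}J^{(k)}\ge\frac{\gamma H}{T}
\ge\gamma R^{\Gamma_4-\Gamma_3-1}.
\]
This is false for all $R\ge2$ if the constant $\Gamma_4$ is large. Thus
$K_\ell'\ne\emptyset$. Since $\Delta_j\le\Delta_j'+g$, Lemma \ref{shift}
shows that $(\bN+(\Gamma\log R)\one,\bL)$ is admissible whenever
$\Gamma\ge\ell\,\Gamma_4u(\one)$.
\end{proof}

\section{Explicit criteria of admissibility}\label{secexp}

A set function $f$ is \emph{submodular} if
$f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ for all $S,S'$. It is
\emph{supermodular} if $-f$ is submodular.

\begin{thm}\label{explicit}
(a) Every admissible pair satisfies
\begin{equation}\label{chain}
\sum_{k\in S}N^{(k)}\ge\sum_{j=1}^\ell\Delta_j\,u(S\cap[j])
\qquad\text{for all }S\subset[\ell].
\end{equation}

(b) Condition \eqref{chain} is sufficient for admissibility if all $L_k$ are
equal, or if $u$ is supermodular on the subsets of $[\ell-1]$. In
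particular, it is sufficient for $\ell\le2$.

(c) Let $\ell=3$. In the term $j=2$ of \eqref{chain}, replace $u(\{1,2\})$
by
\[
\max\bigl\{u(\{1,2\}),\ u(\{1\})+u(\{2\})\bigr\}.
\]
The resulting condition is necessary and sufficient.

(d) For $j=1,\ldots,\ell$, let $y^j\in\Rp$ satisfy $y^j(S)\ge u(S)$ for all
$S\subset[j]$. If $\bN\ge\sum_j\Delta_jy^j$, then $(\bN,\bL)$ is admissible.
\end{thm}

\begin{proof}
For $w\in\Rp$ put $S_t=\{k:w_k>t\}$. Then
$w=\int_0^\infty\one_{S_t}\,\mathrm{d}t$, and Lemma \ref{ulem}(b) gives
\begin{equation}\label{layer}
u(w)\le\int_0^\infty u(S_t)\,\mathrm{d}t .
\end{equation}

For a function $f$ on the subsets of $[j]$ with $f(\emptyset)=0$, put
\[
P(f)=\{x\in\Rp:x(S)\le f(S)\text{ for all }S\subset[j]\}.
\]
This set is nonempty exactly when $f\ge0$. We use Edmonds' theorem
\cite{Edmonds}: if $f\ge0$ is submodular and $w\in\Rp$ is supported on
$[j]$, then
\begin{equation}\label{greedy}
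h_{P(f)}(w)=\int_0^\infty\min_{S_t\subset S\subset[j]}f(S)\,\mathrm{d}t .
\end{equation}

Starting from $f_0(\emptyset)=0$, define for $S\subset[j]$
\begin{equation}\label{frec}
f_j(S)=f_{j-1}(S\setminus\{j\})+N^{(j)}\mathbf{I}\{j\in S\}-\Delta_ju(S).
\end{equation}
Condition \eqref{chain} says that $f_\ell\ge0$. If
$K_{j-1}\subset P(f_{j-1})$, then $G_j\subset P(f_j+\Delta_ju)$. Taking
$w=\one_S$ in \eqref{erosion} then gives $K_j\subset P(f_j)$. This proves
(a).

Next, suppose that $K_{j-1}=P(f_{j-1})$ with $f_{j-1}$ submodular. We show
that $K_j=P(f_j)$. If $f_{j-1}$ takes a negative value, both sets are empty.
Otherwise $G_j=P(f_j+\Delta_ju)$, and $f_j+\Delta_ju$ is nonnegative and
submodular. For $x\in P(f_j)$ and $S_t\subset S\subset[j]$, Lemma
\ref{ulem}(a) gives
\[
f_j(S)+\Delta_ju(S)\ge x(S_t)+\Delta_ju(S_t).
\]
By \eqref{greedy} and \eqref{layer},
$h_{G_j}(w)\ge w\cdot x+\Delta_ju(w)$ for all $w$ supported on $[j]$. Hence
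$x\in K_j$.

Under either assumption of (b), the functions $f_0,\ldots,f_{\ell-1}$ are
submodular. So $K_\ell=P(f_\ell)$, which proves (b).

In (c) we have $K_2=P(f_2)$, because $f_0$ and $f_1$ are always submodular.
Replace $f_2(\{1,2\})$ by its minimum with $f_2(\{1\})+f_2(\{2\})$. This
leaves $P(f_2)$ unchanged and makes $f_2$ submodular. It is exactly the
replacement stated in (c). One more step of \eqref{frec} proves the claim.

For (d), put $x^j=\bN-\sum_{i\le j}\Delta_iy^i\ge0$. By \eqref{layer},
$u(w)\le w\cdot y^j$ for $w$ supported on $[j]$. Thus $x^{j-1}\in K_{j-1}$
implies first $x^{j-1}\in G_j$ and then $x^j\in K_j$.
\end{proof}

The maximum in (c) has a simple meaning. After a burst of all three classes,
the server has divided a backlog between classes 1 and 2. The next burst may
hit whichever of the two was left with too little room.

\begin{rem}
Supermodularity holds for any number of classes if every message is split
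into layers in fixed proportions, that is, if $a_n$ is always a multiple of
a fixed positive vector $p$. In that case
$\Lambda(\theta,\eta)=\Lambda_0(\theta\cdot p,\eta)$ with $\Lambda_0$
convex, and $u(S)=\psi(p(S))$, where
\[
\psi(x)=\inf\{z>0:\ z\Lambda_0(x/z,1/z)\le0\}.
\]
The function $z\Lambda_0(x/z,1/z)$ is jointly convex in $(x,z)$. Hence
$\psi$ is convex. Also $\psi(0)=0$, so $u$ is supermodular.
\end{rem}

\section{Minimal quotas and minimal depletion rate}\label{secopt}

\subsection{The general case}

Fix $b\in(0,\infty)^\ell$ and $\delta_1\ge\ldots\ge\delta_\ell>0$. Let
\[
N^{(k)}=b_kN,\qquad \varepsilon_k=\varepsilon^{\delta_k},\qquad
L=\log(1/\varepsilon),
\]
and put
\[
\kappa=\min\{t\ge0:\ (tb,\delta)\text{ is admissible}\}.
\]
The minimum exists by Theorem \ref{explicit}(d) and because the cone is
closed. Theorem \ref{main} and Lemma \ref{shift} immediately give the
solution of Problem 2.

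\begin{cor}\label{minN}
As $\varepsilon\to0$, the infimum of those $N$ for which some discipline
satisfies \eqref{req} equals $\kappa L+O(\log L)$.
\end{cor}

For Problem 1, take $N=tL$ and write $\kappa=\kappa(C)$. Consider any
depletion rate $C$ for which Condition B holds. By Theorem \ref{main}, for
all small $\varepsilon$ this rate is sufficient if $\kappa(C)<t$ and
insufficient if $\kappa(C)>t$.

We now compare the optimum with disciplines that produce exponential tails.

\begin{prop}\label{fixed}
In the infinite buffers model, fix a discipline that does not depend on the
quotas. Suppose that $-\log J^{(k)}/N^{(k)}\to\theta_k\in(0,\infty)$ as
$N^{(k)}\to\infty$, for each $k$. Then \eqref{req} requires
$N\ge(\kappa_0-o(1))L$, where
\[
\kappa_0=\max_{S\ne\emptyset}\frac{u(S)}{\sum_{k\in S}b_k/\delta_k}.
\]
\end{prop}

\begin{proof}
For any $\eta>0$ and large $L$, the quotas $(1+\eta)L/\theta_k$ give
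$J^{(k)}\le e^{-L}$ for all $k$. Theorem \ref{main}(ii) and \eqref{chain}
therefore give $\sum_{k\in S}1/\theta_k\ge u(S)$ for all $S$.

On the other hand, \eqref{req} requires $N\ge(t-o(1))L$, where
$t=\max_k\delta_k/(b_k\theta_k)$. Since $1/\theta_k\le tb_k/\delta_k$, we
have $t\ge\kappa_0$.
\end{proof}

\subsection{The $GI/M^C/1$ model}

This is the principal example of \cite{Abramov}. Units of length one arrive
in a renewal stream of rate $\lambda$, whose interarrival time has
Laplace--Stieltjes transform $\widehat B$. Each unit independently belongs
to class $k$ with probability $\pi_k>0$. The process $D$ is an independent
Poisson process of rate $\mu$, and $\lambda<C\mu$.

Observed at arrival instants, the system satisfies Condition A with one
phase, and
\[
e^{\Lambda(sw,s\|w\|)}=\Bigl(\sum_k\pi_ke^{sw_k}\Bigr)\,
\widehat B\bigl(\mu-\mu e^{-Cs\|w\|}\bigr).
\]
The derivative at $s=0$ is $\pi\cdot w-\|w\|C\mu/\lambda<0$. The expression
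tends to infinity with $s$, since $\widehat B(\mu)>0$. Hence Condition B
holds.

For $w=\one_S$, the substitution $z=e^{-s}$ gives
$u(S)=1/\log(1/\varsigma_S)$, where $\varsigma_S$ is the root in $(0,1)$ of
\[
z=\widehat B_S(\mu-\mu z^C),\qquad
\widehat B_S=\frac{\pi(S)\widehat B}{1-(1-\pi(S))\widehat B}.
\]
For $S=[k]$ this is the root $\varsigma_k$ that describes the $k$th
cumulative buffer in \cite{Abramov}. Through \eqref{chain}, these roots
constrain the individual quotas under every discipline.

\subsection{Heavy load conditions}

Let $\ell\ge2$ and $u^-=\max_{S\ne[\ell]}u(S)$. Then
\begin{equation}\label{heavy}
0\le\kappa-\frac{\delta_\ell\,u([\ell])}{|b|}\le\frac{\delta_1u^-}{\min_kb_k}.
\end{equation}
The lower bound follows from \eqref{chain} with $S=[\ell]$. The upper bound
follows from Theorem \ref{explicit}(d), with $y^j=u^-\one$ for $j<\ell$ and
$y^\ell=u^-\one+u([\ell])\,b/|b|$.

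In the $GI/M^C/1$ model let $\mu\downarrow\lambda/C$, with the other
parameters fixed. Then $\varsigma_{[\ell]}\to1$, so $u([\ell])\to\infty$.
The load of each proper subset $S$ tends to $\pi(S)<1$, so $u^-$ stays
bounded. By \eqref{heavy}, to first order $\kappa$ depends only on the total
memory and on the \emph{weakest} target. Moreover,
\[
\frac{\kappa_0}{\kappa}\to
\frac{\sum_kb_k}{\sum_kb_k\,\delta_\ell/\delta_k}.
\]
This limit exceeds one unless all targets are equal. It can be made
arbitrarily large by the choice of $b$ and $\delta$, already for $\ell=2$.

\subsection{A particular case}

Consider the $M/M/1$ model ($C=1$) with infinite buffers and three classes
of loads $0.1$, $0.1$, $0.7$. Take equal quotas $N$ and the targets
$\varepsilon^2,\varepsilon^2,\varepsilon$. Here $\varsigma_S$ is the total
load of $S$. Theorem \ref{explicit}(c) gives
\[
\kappa=\frac13\Bigl(\frac1{\log(10/9)}+\frac2{\log10}\Bigr)=3.45\ldots
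\]
Inequalities \eqref{chain} alone give only $3.37\ldots$, so they are not
sufficient in general. Fixed disciplines with exponential tails need a
coefficient of at least $\kappa_0=4.74\ldots$

Static priorities need more still. Let $k$ be the lowest class, and let $S$
be the set of the other two. In the stationary regime the contents $|Q|$ and
$Q(S)$ are geometric, and $J^{(k)}=\pi_k\PP\{Q^{(k)}\ge N\}$ for integer
$N$. Apply the inequality
\[
\PP\{|Q|\ge x+N\}\le\PP\{Q(S)\ge x\}+\PP\{Q^{(k)}\ge N\}
\]
with $x=\lceil L_ku(S)\rceil$. It shows that \eqref{req} forces
$N\ge L_k\bigl(u([3])-u(S)\bigr)-O(1)$. For every order of priorities this
is at least $8.86\,L-O(1)$.

\section{An algorithm for the admissible cone}\label{secalg}

Let $V_j$ be the set of vectors in $W_j$ supported on $[j]$, so that
$V_0=\emptyset$. Admissibility is decided by the following steps.

\smallskip
$\bullet$ \emph{Step 1.} For $j=1,\ldots,\ell$ and each $w\in V_j$, list the
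vertices of the polyhedron
\[
\Pi_j(w)=\Bigl\{(\alpha_v)_{v\in V_{j-1}}\ge0:\
\sum_v\alpha_vv\ge w-w_je_j\Bigr\}.
\]
It is nonempty, since $e_1,\ldots,e_{j-1}\in V_{j-1}$. For $j=1$ it is a
single point. This step depends only on $\ell$.

\smallskip
$\bullet$ \emph{Step 2.} For each $w\in V_\ell$, find $u(w)$ from the scalar
equation in Condition B.

\smallskip
$\bullet$ \emph{Step 3.} For $j=1,\ldots,\ell$ and $w\in V_j$, compute
\[
q_j(w)=w_jN^{(j)}-\Delta_ju(w)+\min_\alpha\sum_{v\in V_{j-1}}\alpha_vq_{j-1}(v),
\]
where $\alpha$ runs over the vertices of $\Pi_j(w)$.

\smallskip
$\bullet$ \emph{Step 4.} Accept $(\bN,\bL)$ if all the numbers $q_j(w)$ are
nonnegative.

\begin{prop}
The algorithm accepts exactly the admissible pairs. These pairs form a
polyhedral convex cone.
\end{prop}

\begin{proof}
Suppose that
\[
K_{j-1}=\{x\in\Rp:v\cdot x\le q_{j-1}(v),\ v\in V_{j-1}\},
\]
which is true for $j=1$. This set is nonempty exactly when $q_{j-1}\ge0$. In
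that case, linear programming duality identifies the minimum in Step 3 with
$h_{K_{j-1}}(w-w_je_j)$. Since $K_{j-1}$ does not restrict $x_j$, we get
$q_j(w)=h_{G_j}(w)-\Delta_ju(w)$. By Lemma \ref{finite}, the same
description then holds for $K_j$. This proves the first assertion.

By induction, each $q_j(w)$ is the minimum of finitely many linear forms in
$(\bN,\bL)$, because the vertices $\alpha$ are nonnegative and do not depend
on $(\bN,\bL)$. This proves the second assertion, and completes the proof of
Theorem \ref{main}.
\end{proof}

\section{Concluding remarks}\label{secend}

Under Conditions A and B we have determined, up to a logarithmic correction
of the quotas, which overflow requirements one server can meet for $\ell$
separate buffers. We have also constructed a discipline that meets them.
When the targets differ, it can pay to protect a class only against bursts
more probable than its own target. Proposition \ref{fixed} and
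\eqref{heavy} quantify the gain over fixed disciplines with exponential
tails.

The results have three limitations. The size of our description of the cone
grows rapidly with $\ell$. The constant $\Gamma$ depends on the load, so the
heavy load statements refer to the limit $\varepsilon\to0$ taken first.
Finally, we do not know whether the correction $\Gamma\log R$ can be
replaced by a constant.

\section*{Appendix A: Proof of Lemma \ref{cramer}}

All probabilities and expectations are conditional on $\F_n$. Put
\[
Z_m=\zeta_{n+1}(w)+\ldots+\zeta_{n+m}(w),\qquad
\nu=\inf\{m\ge1:Z_m\ge t\},
\]
and $\bar r=\max_ir_w(i)$. By \eqref{mart}, $r_w(\xi_{n+m})e^{Z_m}$ is a
martingale. Hence
\[
\E e^{Z_m}\le\bar r,\qquad \E e^{Z_{\min(\nu,T)}}\ge1/\bar r .
\]
We split the last expectation into three parts.

On $\{\nu>T\}$ we have $Z_T<t\le R$. By \eqref{half},
\[
\E[e^{Z_T};\nu>T]\le e^{R/2}\,\E e^{Z_T/2}\le Me^{R/2-\gamma T}
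\le\frac1{4\bar r},
\]
if $\Gamma_2$ is large.

Next, \eqref{mom} gives, for $y>0$,
\[
\E[e^{Z_\nu};\nu\le T,\ Z_\nu-Z_{\nu-1}>y]
\le\sum_{m=1}^TMe^{-\gamma y}\,\E e^{Z_{m-1}}\le MTe^{-\gamma y}.
\]
This is at most $1/(4\bar r)$ for $y=\Gamma_5\log R$, with a large constant
$\Gamma_5$.

On the remaining event we have $\nu\le T$ and $Z_\nu\le t+y$. Therefore
$e^{t+y}\,\PP\{\nu\le T\}\ge1/(2\bar r)$. Since $R\ge2$ and $W$ is finite,
the lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{Abramov}\textsc{Abramov, V.M.} (2008). The effective bandwidth
problem revisited. \emph{Stochastic Models}, 24: 527--557. (arXiv preprint,
2006.)

\bibitem{ADS}\textsc{Atar, R., Dupuis, P. and Shwartz, A.} (2003). An escape
time criterion for queueing networks: Asymptotic risk-sensitive control via
differential games. \emph{Mathematics of Operations Research}, 28: 801--835.
arXiv:math/0501031.

\bibitem{AS}\textsc{Atar, R. and Shifrin, M.} (2014). An asymptotic
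optimality result for the multiclass queue with finite buffers in heavy
traffic. \emph{Stochastic Systems}, 4: 556--603. arXiv:1412.6775.

\bibitem{BW}\textsc{Berger, A.W. and Whitt, W.} (1998). Effective bandwidths
with priorities. \emph{IEEE/ACM Transactions on Networking}, 6: 447--460.

\bibitem{BPT}\textsc{Bertsimas, D., Paschalidis, I.C. and Tsitsiklis, J.N.}
(1998). Asymptotic buffer overflow probabilities in multiclass multiplexers:
An optimal control approach. \emph{IEEE Transactions on Automatic Control},
43: 315--335.

\bibitem{CLW}\textsc{Choudhury, G.L., Lucantoni, D.M. and Whitt, W.} (1996).
Squeezing the most out of ATM. \emph{IEEE Transactions on Communications},
44: 203--217.

\bibitem{DSW}\textsc{Dupuis, P., Sezer, A.D. and Wang, H.} (2007). Dynamic
importance sampling for queueing networks. \emph{The Annals of Applied
Probability}, 17: 1306--1346.

\bibitem{Edmonds}\textsc{Edmonds, J.} (1970). Submodular functions,
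matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their
Applications}, 69--87. Gordon and Breach, New York.

\bibitem{Kelly}\textsc{Kelly, F.P.} (1996). Notes on effective bandwidths.
In \emph{Stochastic Networks: Theory and Applications}, 141--168. Oxford
University Press.

\bibitem{Kingman}\textsc{Kingman, J.F.C.} (1961). A convexity property of
positive matrices. \emph{Quarterly Journal of Mathematics}, 12: 283--284.

\bibitem{KGC}\textsc{Kulkarni, V.G., G\"un, L. and Chimento, P.F.} (1995).
Effective bandwidth vectors for multiclass traffic multiplexed in a
partitioned buffer. \emph{IEEE Journal on Selected Areas in Communications},
13: 1039--1047.

\bibitem{LV}\textsc{Lin, X. and Venkataramanan, V.J.} (2009). On the
large-deviations optimality of scheduling policies minimizing the drift of a
Lyapunov function. \emph{Proc. 47th Allerton Conference on Communication,
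Control, and Computing}.

\bibitem{Pontryagin}\textsc{Pontryagin, L.S.} (1967). Linear differential
games. II. \emph{Soviet Mathematics Doklady}, 8: 910--912.

\bibitem{PS}\textsc{Pshenichnyi, B.N. and Sagaidak, M.I.} (1970).
Differential games of prescribed duration. \emph{Cybernetics}, 6: 72--83.

\bibitem{SR}\textsc{Stolyar, A.L. and Ramanan, K.} (2001). Largest weighted
delay first scheduling: Large deviations and optimality. \emph{The Annals of
Applied Probability}, 11: 1--48.

\bibitem{VL}\textsc{Venkataramanan, V.J. and Lin, X.} (2010). On wireless
scheduling algorithms for minimizing the queue-overflow probability.
\emph{IEEE/ACM Transactions on Networking}, 18: 788--801.

\end{thebibliography}
\end{document}
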